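# Sparse Tensor Additive Regression: A Short Proof, a Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao et al. (2021) analyze penalized alternating minimization for sparse tensor additive regression (STAR) in two steps: a general contraction theorem, and a main error bound for B-splines with the group lasso. We prove the contraction theorem at full strength from one inequality, with smaller constants. We then show that the main error bound is false as stated, so it has no proof at full strength. Finally, we give a short proof of the same bound in a corrected setting. The correction fixes the scale of the factors, adds an identifiability condition, and changes the update and tuning schedule.

## 1 Introduction

Tensor regression relates a scalar outcome to an array of measurements, such as an image or a table of advertising counts. The STAR model of Hao et al. (2021) lets each entry of the array act through its own smooth function. These functions are expanded in $d$ splines, the coefficient tensors are assumed to have sparse CP factors, and the factors are fitted one mode at a time by the group lasso.

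Let $\mathcal E^{(t)}$ be the squared Euclidean error of the factors after $t$ iterations. The main theorem of that paper (its Section 4.2) asserts that

$$
\mathcal E^{(t+1)}\le \underbrace{\rho^{t+1}\mathcal E^{(0)}}_{\text{optimization error}}+\underbrace{\frac{C_1R^2}{1-\rho}\,n^{-\frac{2\kappa-1}{2\kappa+1}}\log(pd)}_{\text{statistical error}},\qquad 0<\rho\le\tfrac12, \tag{1}
$$

with probability at least $1-C_0(t+1)(Rs\,n^{-2\kappa/(2\kappa+1)}+1/p)$. Here $\kappa$ is the smoothness, $R$ the rank, $s$ the sparsity and $p$ the largest dimension. The bound is derived from a general contraction theorem (its Section 4.1).

We obtain three results.

1. **The contraction theorem has a proof of a few lines** (Theorem 1). The cone argument of the original proof is unnecessary.
2. **Bound (1) is false under its stated hypotheses** (Theorem 2). In one example the algorithm starts at the true parameter and has $\mathcal E^{(t)}\ge10$ for every $t\ge1$ and every data set.
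3. **A corrected version of (1) holds** (Theorem 3), for all $t$ at once, with probability at least $1-1/p$. This is not the original statement, and Remark 3 lists the differences.

The proof of Theorem 3 uses one concentration event and a dichotomy. At penalty level $\lambda$, a sweep through the modes either lowers the objective by a multiple of $\lambda^2$ or ends within a multiple of $\lambda$ of the truth. We do not need to show that the iterates are sparse, to bound eigenvalues of the changing design matrices, or to compare a Lipschitz constant with a curvature constant.

### 1.1 Other related work

The scale indeterminacy of CP factors is well known. Zhou, Li and Zhu (2013) remove it by fixing one entry of the factors in all modes but one, and we borrow this convention. Zhou, Wong and He (2020) use a rescaling step in a related spline model. We know of no earlier counterexample to (1), and no earlier simplification of its proof.

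The closest convergence results are those of Uschmajew (2012) and Ha and Barber (2017). The former treats unpenalized alternating least squares when the Hessian is nondegenerate modulo scaling. Our Condition 9 is a restricted version of that assumption. The latter treats two constrained blocks under joint restricted strong convexity and smoothness. Hu et al. (2025) give explicit rates for decomposing orthogonal and incoherent tensors.

Our tools are standard. The basic inequality and restricted eigenvalues follow Bickel, Ritov and Tsybakov (2009) and Negahban et al. (2012). Localization by convexity appears in Bühlmann and van de Geer (2011), and sufficient-decrease arguments for block descent in Beck and Tetruashvili (2013). Geometrically decreasing penalties are analyzed by Xiao and Zhang (2013) and Zhao, Liu and Zhang (2018), whose proofs keep the iterates sparse. Theorem 2(a) is a two-point argument in the manner of Le Cam.

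### 1.2 Notations and structure

We write $[d]=\{1,\dots,d\}$ and $\circ$ for the outer product. The Euclidean or Frobenius norm is $\|\cdot\|$. Constants $c,C>0$ may change between lines and do not depend on $n$, $p$ or $t$. As in the original analysis, tensors have three modes.

Sections 2 and 3 describe the model and the algorithms. Section 4 states the results, which are proved in the appendix.

## 2 Sparse Tensor Additive Model

Index the entries of $\mathcal X\in[0,1]^{p_1\times p_2\times p_3}$ by $a=(j_1,j_2,j_3)$, and let $p=\max_kp_k\ge2$. We observe $n$ independent copies of

$$
y=\mathcal T^*(\mathcal X)+\epsilon,\qquad \mathcal T^*(\mathcal X)=\sum_af_a^*(\mathcal X_a).
$$

Let $\psi=(\psi_1,\dots,\psi_d)^\top$ be the normalized B-splines of a fixed order, at least two, with knot spacings of order $1/d$ and $d\asymp n^{1/(2\kappa+1)}$. They satisfy

$$
\psi_h\ge0,\qquad \sum_h\psi_h=1,\qquad \int_0^1\psi_h\le C/d. \tag{2}
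$$

An array $U=(U_a)$ with $U_a\in\mathbb R^d$ defines the function $\mathcal T_U(\mathcal X)=\sum_a\langle U_a,\psi(\mathcal X_a)\rangle$.

The parameter is $b=(b_1,b_2,b_3)$. Block $b_k$ consists of columns $\beta_{khr}\in\mathbb R^{p_k}$ for $h\in[d]$ and $r\in[R]$. The coefficient array $\Theta(b)$ has $h$-th slice

$$
\sum_{r=1}^R\beta_{1hr}\circ\beta_{2hr}\circ\beta_{3hr}.
$$

The *group* $b_{k,j}\in\mathbb R^{dR}$ collects the $j$-th entries of all columns of $b_k$. We write the group lasso norm as

$$
|b_k|=\sum_j\|b_{k,j}\|,\qquad |b|=|b_1|+|b_2|+|b_3|.
$$

The true parameter $b^*$ has at most $s$ nonzero groups in each block. Let $S$ be the set of these groups, and put

$$
\Theta^*=\Theta(b^*),\qquad \mathcal E^{(t)}=\|b^{(t)}-b^*\|^2,\qquad \delta^2=\frac{d^2\log(pd)}n\asymp n^{-\frac{2\kappa-1}{2\kappa+1}}\log(pd).
$$

## 3 Estimation

The loss is $\mathcal L(b)=n^{-1}\sum_i(y_i-\mathcal T_{\Theta(b)}(\mathcal X_i))^2$. To *update block $k$* is to replace $b_k$ by a minimizer of $\mathcal L(b)+\lambda_k\mathcal P(b_k)$ with the other blocks held fixed. The penalty $\mathcal P$ is a general norm in Section 4.1 and the group lasso norm elsewhere.

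**Algorithm 1** (Hao et al., 2021). Obtain each $b_k^{(t+1)}$ by updating block $k$ of $b^{(t)}$ at level $\lambda_k^{(t)}$.

These three updates are simultaneous. A *sweep* instead updates blocks 1, 2, 3 in turn, always using the newest values.

To fix the scale, we allow moves only in a product of subspaces $W=W_1\times W_2\times W_3$. The *standard choice* freezes one coordinate of each column in modes 2 and 3, at a position where the true column is nonzero. Thus $W$ consists of the vectors that vanish at these coordinates.

**Algorithm 2.** Obtain $b^{(t+1)}$ from $b^{(t)}$ by $m$ sweeps at a common level $\lambda^{(t)}$, with block $k$ restricted to $b_k^{(0)}+W_k$.

For Algorithm 2 we take $b^{(0)}-b^*\in W$. With the standard choice this is a normalization: among the rescalings of $b^*$, it selects the one whose frozen entries agree with $b^{(0)}$.

## 4 Theory

We first prove the general contraction property. We then show that its application to the STAR estimator fails, and give the corrected bound.

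### 4.1 A general contraction property

Let $\tilde{\mathcal L}$ be the loss with $y_i$ replaced by $\mathcal T_{\Theta^*}(\mathcal X_i)$. Let $b^{[k]}$ be $b$ with block $k$ replaced by $b_k^*$. The *sparse ball* consists of those $b$ for which each $b_k$ has at most $C_0s$ nonzero groups and $\|b_k-b_k^*\|\le\alpha_k$.

For each $k$, Conditions 1, 2 and 3 are assumed to hold with probabilities at least $1-\eta_1$, $1-\eta_2$ and $1-\eta_3$. In them, $b$ lies in the sparse ball and $v$ is a vector in block $k$.

**Condition 1 (Lipschitz gradient).** With $M_k(b)=\sum_{l\ne k}\mu_{kl}\|b_l-b_l^*\|$,
$$|\langle\nabla_k\tilde{\mathcal L}(b^{[k]}),v\rangle|\le M_k(b)\|v\|.$$

**Condition 2 (Strong convexity).**
$$\mathcal L(b^{[k]}+v)-\mathcal L(b^{[k]})-\langle\nabla_k\mathcal L(b^{[k]}),v\rangle\ge\tfrac{\gamma_k}2\|v\|^2.$$

**Condition 3 (Statistical error).** With $\mathcal P^*$ the dual norm,
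$$\mathcal P^*\big(\nabla_k\mathcal L(b^{[k]})-\nabla_k\tilde{\mathcal L}(b^{[k]})\big)\le\varepsilon_k.$$

**Condition 4 (Penalty and tuning).** Let $S_k\ni b_k^*$ be the support subspace. Then $\mathcal P(u+u')=\mathcal P(u)+\mathcal P(u')$ for $u\in S_k$ and $u'\in S_k^\perp$. With $\Phi_k=\sup_{0\ne u\in S_k}\mathcal P(u)/\|u\|$, the levels are
$$\lambda_k^{(t)}=4\varepsilon_k+M_k(b^{(t)})/\Phi_k.$$

**Remark 1.** These are the conditions of Hao et al. Condition 1 follows by adding their two Lipschitz inequalities, because $\nabla_k\tilde{\mathcal L}(b^*)=0$. Their convexity condition is printed with a sign error, and Condition 2 is the form their proof uses.

**Theorem 1 (Contraction).** *Suppose Conditions 1–4 hold and $b^{(t)}$ lies in the sparse ball. With probability at least $1-3(\eta_1+\eta_2+\eta_3)$, Algorithm 1 satisfies*

$$
\mathcal E^{(t+1)}\le\rho\,\mathcal E^{(t)}+300\sum_{k=1}^3\frac{\varepsilon_k^2\Phi_k^2}{\gamma_k^2},\qquad \rho=96\,\frac{\max_{k\ne l}\mu_{kl}^2}{\min_k\gamma_k^2}.
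$$

The original proof gives 768 and 288 in place of 300 and 96.

### 4.2 Application to the STAR estimator

Bound (1) is claimed for Algorithm 1 under the four conditions below. The tuning is that of Condition 4, with explicit positive values of $\varepsilon_k$ and $\mu_{kl}$ determined by $n,p,d$ and the model constants.

**Condition 5 (Function class).** The $f_a^*$ are Hölder of order $\kappa>1/2$ and have mean zero. The nonzero ones have $L_2$ norm bounded below. The density of each $\mathcal X_a$ lies between two positive constants. The array $\Theta^*$ holds the coefficients of the spline approximants, so that $\|\mathcal T^*-\mathcal T_{\Theta^*}\|_\infty\le Cd^{-\kappa}$.

We apply the lower bound only to the nonzero components, since otherwise it contradicts sparsity. The approximation bound is the one Hao et al. use in their statistical error lemma.

**Condition 6 (Noise).** The $\epsilon_i$ are centered, have bounded sub-Gaussian norm, and are independent of the covariates.

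**Condition 7 (Parameter space).** $R$ and $s$ are bounded. The nonzero entries of $b^*$ have modulus between positive constants $c_*$ and $c^*$.

**Condition 8 (Initialization).** $b^{(0)}$ lies in the sparse ball, whose radii are at most a constant $\alpha$.

**Theorem 2 (Bound (1) is false).** *The following hold for Algorithm 1, and also when its simultaneous updates are replaced by a sweep.*

*(a) Take any model satisfying Conditions 5–7 with $\Theta^*\neq0$, and any $\alpha>0$. There are two factorizations of $\Theta^*$ satisfying Condition 7 with constants $c_*/2$ and $2c^*$, and one initial value satisfying Condition 8 for both, with the following property. When one of the two is taken as $b^*$, the tuning above gives $\mathcal E^{(0)}\ge c$ and $\mathbb P(\mathcal E^{(1)}\ge\mathcal E^{(0)})\ge1/2$.*

*(b) For every $\kappa>1/2$, every $p\ge2$ and every odd $d$, there is a model satisfying Conditions 5–7 with $R=s=2$ and the following property. Starting from $b^{(0)}=b^*$, we have $\mathcal E^{(t)}\ge10$ for all $t\ge1$, all data and all positive tuning parameters.*

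Take $p=n\to\infty$ with $t$ fixed. The statistical error in (1) tends to zero and the claimed probability tends to one, so each part contradicts (1). Part (b) uses a degenerate decomposition at one spline index. Part (a) applies even when every CP decomposition is unique up to scale and order.

**Remark 2 (Where the original proof fails).** Conditions 1 and 2 force $\mu_{12}\ge\sqrt{\gamma_1\gamma_2}$. To see this, fix a nonzero rank-one term of $b^*$. Let $v_k$ be its column in block $k$, padded with zeros, and let $N$ be twice the mean square of its fitted values. Condition 2 at $b^*$ gives $N\ge\gamma_k\|v_k\|^2$ for $k=1,2$. Condition 1 at $b^*+\eta v_2$, in direction $v_1$ and for small $\eta>0$, gives $(1+\eta)N\le\mu_{12}\|v_1\|\|v_2\|$. The claim follows.

Hence $\rho>1$ in Theorem 1 for the STAR loss. The original verification obtains $\mu_{kl}=o(1/d)$ and $\gamma_k\asymp1/d$ because it bounds the mean of a product of two spline functions by the product of their means.

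### 4.3 A corrected error bound

Let $J$ be the derivative of $\Theta$ at $b^*$:

$$
Jx=\Theta(x_1,b_2^*,b_3^*)+\Theta(b_1^*,x_2,b_3^*)+\Theta(b_1^*,b_2^*,x_3).
$$

Put $\|U\|_\Sigma^2=d\,\mathbb E\,\mathcal T_U(\mathcal X)^2$. The added condition concerns only the population design at the single point $b^*$.

**Condition 9 (Identifiability).** There is a constant $\gamma\in(0,1]$ such that $\|Jx\|_\Sigma^2\ge\gamma\|x\|^2$ for all $x\in W$ with $|x_{S^c}|\le3|x_S|$.

**Theorem 3.** *Fix $\rho\in(0,1/2]$ and suppose Conditions 5–7 and 9 hold. There are constants $\alpha,c_1,C_1,C_2,m$ with the following property. Let $n\ge C_2(\log p)^{\frac{2\kappa+1}{2\kappa-1}}$, let $b^{(0)}\in b^*+W$ satisfy Condition 8, and run Algorithm 2 with*

$$
\lambda^{(t)}=\frac{c_1}d\big(\rho^{t+1}\mathcal E^{(0)}+C_1\delta^2\big)^{1/2}.
$$

*Then, with probability at least $1-1/p$, for all $t\ge0$,*

$$
\mathcal E^{(t+1)}\le|b^{(t+1)}-b^*|^2\le\rho^{t+1}\mathcal E^{(0)}+C_1\delta^2. \tag{3}
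$$

*One may replace $\mathcal E^{(0)}$ by its upper bound $3\alpha^2$ in both displays.*

By the definition of $\delta$, (3) is the bound (1). The function estimation rate claimed by Hao et al. also follows.

**Corollary 1.** *On the same event, if $t\ge1$ and $\rho^t\mathcal E^{(0)}\le\delta^2$, then*

$$
\|\mathcal T_{\Theta(b^{(t)})}-\mathcal T^*\|_{L_2}^2\le Cn^{-\frac{2\kappa}{2\kappa+1}}\log(pd).
$$

**Remark 3 (Differences from the original claim).** Theorem 3 makes four changes.

- The scale is fixed. Without this, the proof of Theorem 2(a) applies to Algorithm 2 as well.
- Condition 9 is added. Without it, the example of Theorem 2(b) defeats Algorithm 2 even with the scale fixed (Section A2).
- An iteration consists of a constant number of sweeps.
- The tuning rule is different.

We do not claim that the last two changes are necessary. The theorem also needs a small $\alpha$ and the stated sample size, both of which the original proof uses too.

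The following criterion verifies Condition 9.

**Proposition 1.** *Suppose Conditions 5 and 7 hold, $W$ is the standard choice, and the entries of $\mathcal X$ are independent. Suppose there is a permutation $h\mapsto h'$ of $[d]$ such that, for all $k$ and $h$, the matrix with columns $\beta^*_{khr},\beta^*_{kh'r}$, $r\in[R]$, has its $2R$-th singular value bounded below by a positive constant. Then Condition 9 holds.*

**Remark 4 (The conditions can be met together).** Take independent uniform entries, equally spaced knots and $\kappa=1$. Let

$$
w(z)=(1,\ 2+\cos2\pi z,\ 2+\sin2\pi z,\ 2+\cos4\pi z,\ 2+\sin4\pi z,\ 0,\dots,0)^\top.
$$

Let $f_a^*(z)$ be entry $a$ of $w(z)^{\circ3}-w(z+\frac12)^{\circ3}$, which has mean zero by periodicity. Take $\beta^*_{kh1}=w(h/d)$, $\beta^*_{kh2}=-w(h/d+\frac12)$, and $h'=h+\lfloor d/4\rfloor$ modulo $d$. The approximation error is $O(1/d)$ because $\psi_h$ is supported within $O(1/d)$ of $h/d$.

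The values of $w$ at four distinct points modulo 1 are linearly independent, by trigonometric interpolation. For $d\ge8$ our four points are at least $1/8$ apart, so compactness gives the singular value bound.

## Appendix

### A1 Proof of Theorem 1

Work on the intersection of the nine events. Fix $k$, put $b=b^{(t)}$ and $v=b_k^{(t+1)}-b_k^*$, and drop the index $k$ from scalars. Write $v=u+u'$ with $u\in S_k$ and $u'\in S_k^\perp$. The update has penalized loss no larger than that of $b_k^*$, so Conditions 1–4 give

$$
\begin{aligned}
\tfrac\gamma2\|v\|^2&\le-\langle\nabla_k\mathcal L(b^{[k]}),v\rangle+\lambda\{\mathcal P(b_k^*)-\mathcal P(b_k^*+v)\}\\
&\le M\|v\|+\varepsilon\{\mathcal P(u)+\mathcal P(u')\}+\lambda\{\mathcal P(u)-\mathcal P(u')\}\\
&\le\{M+(\varepsilon+\lambda)\Phi\}\|v\|=(2M+5\varepsilon\Phi)\|v\|.
\end{aligned}
$$

The last inequality uses $\lambda\ge\varepsilon$. Hence $\|v\|\le(4M+10\varepsilon\Phi)/\gamma$. The right side is a sum of three terms, so

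$$
\|v\|^2\le\frac{48}{\gamma_k^2}\sum_{l\ne k}\mu_{kl}^2\|b_l-b_l^*\|^2+\frac{300\,\varepsilon_k^2\Phi_k^2}{\gamma_k^2}.
$$

Sum over $k$. ∎

### A2 Proof of Theorem 2

**(a)** Let $b'$ be the given factorization, and choose a nonzero rank-one term. Form $b''$ by multiplying its first column by $1+\eta$ and dividing its second by $1+\eta$, for a small constant $\eta\in(0,1]$. Both factorizations describe the same distribution of the data.

Start from $b^{(0)}=(b'+b'')/2$. Columns of $b'$ have norm at most $c^*\sqrt s$, so Condition 8 holds for both when $\eta$ is small. For either choice of $b^*$,

$$
\mathcal E^{(0)}=\tfrac14\|b'-b''\|^2\ge\eta^2c_*^2/4.
$$

Each block of $b^{(0)}$ is equally far from $b'$ and $b''$. The tuning parameters therefore coincide, and so does $b^{(1)}$, under any fixed rule for ties. By the triangle inequality, $b^{(1)}$ is at distance at least $\frac12\|b'-b''\|$ from $b'$ or from $b''$. One of these two events has probability at least $1/2$.

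**(b)** Take independent uniform entries and equally spaced knots. Let

$$
f^*_{jl1}(z)=(j+l)(2z-1)\quad\text{for }j,l\in\{1,2\},
$$

and let all other components vanish. B-splines reproduce linear functions: $z-\frac12=\sum_hz_h\psi_h(z)$, where the $z_h+\frac12\in[0,1]$ are the knot averages (de Boor, 1978). Since $d$ is odd, symmetry gives $z_{h_0}=0$ at the middle index $h_0$.

With $u(z)=(1+z,2+z,0,\dots,0)^\top$ and $e_1$ the first unit vector, take the two terms of slice $h$ to be

$$
u(z_h)\circ u(z_h)\circ e_1\qquad\text{and}\qquad(-u(-z_h))\circ u(-z_h)\circ e_1.
$$

Entry $(j,l,1)$ of their sum is $2z_h(j+l)$ for $j,l\in\{1,2\}$, so $\mathcal T_{\Theta^*}=\mathcal T^*$. All nonzero factor entries have modulus in $[\frac12,\frac52]$. Thus Conditions 5–7 hold with, say, Gaussian noise.

Say that block $k$ has sign $\sigma_k\in\{+,-\}$ if $\beta_{kh_02}=\sigma_k\beta_{kh_01}$. Suppose the two blocks held fixed in an update have signs, with product $\sigma$. The loss then depends on the two updated columns at $h_0$ only through $\beta_{kh_01}+\sigma\beta_{kh_02}$. Given this sum, the norm of each group is uniquely minimized when $\beta_{kh_02}=\sigma\beta_{kh_01}$. So every minimizer has sign $\sigma$.

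The initial signs are $(-,+,+)$. Simultaneous updates turn them into $(+,-,-)$, and a sweep turns them into $(+,+,+)$. Both patterns then persist. For $t\ge1$ the two columns of block 1 at $h_0$ therefore equal a common vector $\beta$, while the true columns are $\pm u(0)$. Hence

$$
\mathcal E^{(t)}\ge\|\beta-u(0)\|^2+\|\beta+u(0)\|^2\ge2\|u(0)\|^2=10.
$$

The same proof covers Algorithm 2 with the first coordinates frozen in modes 2 and 3. All signs are $+$ after the first update, and averaging the two columns at $h_0$ preserves their frozen entries. ∎

### A3 Proof of Theorem 3

Lemma 1 contains all the probability. Lemma 2 is a Taylor expansion, and Lemma 3 analyzes one iteration. For arrays, define $|U|=\sum_a\|U_a\|$ and

$$
\langle U,V\rangle_n=\frac dn\sum_i\mathcal T_U(\mathcal X_i)\mathcal T_V(\mathcal X_i),\qquad g(U)=\frac dn\sum_i\big(y_i-\mathcal T_{\Theta^*}(\mathcal X_i)\big)\mathcal T_U(\mathcal X_i).
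$$

Write $\|U\|_n^2=\langle U,U\rangle_n$. Taking $C_2$ large makes $\delta$ smaller than any given constant, so we assume $\delta\le1$.

**Lemma 1.** *With probability at least $1-1/p$, for all arrays $U$,*

$$
\|U\|_\Sigma+\|U\|_n\le C|U|,\qquad\big|\|U\|_n^2-\|U\|_\Sigma^2\big|\le C\delta|U|^2,\qquad|g(U)|\le C\delta|U|.
$$

*Proof.* Independent centered variables $\zeta_i$ of bounded sub-Gaussian norm satisfy Khintchine's inequality, $\|\sum_i\zeta_it_i\|_{L_q}^2\le Cq\sum_it_i^2$ for real $t_i$ and $q\ge2$ (Vershynin, 2018, Section 2.6). For fixed vectors $v_i$ with $\|v_i\|\le1$, Minkowski's inequality then gives

$$
\Big(\mathbb E\Big\|\sum_i\zeta_iv_i\Big\|^q\Big)^{2/q}\le\sum_h\Big\|\sum_i\zeta_iv_{ih}\Big\|_{L_q}^2\le Cqn.
$$

Put $\psi_{ia}=\psi([\mathcal X_i]_a)$, which has norm at most one by (2). Conditionally on the covariates, apply the display in two ways:

- with $\zeta_i=\epsilon_i$ and $v_i=\psi_{ia}$;
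- after symmetrization, with random signs $\zeta_i$ and $v_i=\psi_{ia}\psi_{ia'}^\top$.

Take $q=8\log(pd)$. By Markov's inequality and a union bound, outside an event of probability $2p^6e^{-q}\le1/p$,

$$
\max_a\Big\|\frac dn\sum_i\epsilon_i\psi_{ia}\Big\|\le C\delta,\qquad\max_{a,a'}\Big\|\frac dn\sum_i\big(\psi_{ia}\psi_{ia'}^\top-\mathbb E\,\psi_{ia}\psi_{ia'}^\top\big)\Big\|\le C\delta.
$$

The second bound gives the second claim. By (2) and Jensen's inequality,

$$
d\,\mathbb E\langle U_a,\psi(\mathcal X_a)\rangle^2\le d\sum_hU_{ah}^2\,\mathbb E\psi_h(\mathcal X_a)\le C\|U_a\|^2.
$$

So $\|U\|_\Sigma\le C|U|$ by the triangle inequality, and the first claim follows from the second.

Finally, the noise contributes at most $C\delta|U|$ to $|g(U)|$. By Cauchy–Schwarz, the approximation error contributes at most $Cd^{1/2-\kappa}\|U\|_n$, and $d^{1/2-\kappa}\asymp d/\sqrt n\le C\delta$. ∎

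From now on we work on this event. Put

$$
\Delta(x)=\Theta(b^*+x)-\Theta^*,\qquad\ell(x)=d\{\mathcal L(b^*+x)-\mathcal L(b^*)\}=\|\Delta(x)\|_n^2-2g(\Delta(x)).
$$

**Lemma 2.** *There is a constant $L\ge1$ such that $\|Jv\|_n$ and $\|Jv\|_\Sigma$ are at most $L|v|$ for all $v$. Moreover, for $|x|\le1$ and $\omega=L(\delta+|x|^2)$,*

$$
\big|\ell(x)-\|Jx\|_\Sigma^2\big|\le\omega|x|, \tag{A1}
$$

$$
\big|\langle\nabla\ell(x),v\rangle-2\langle\Delta(x),Jv\rangle_n\big|\le\omega|v|, \tag{A2}
$$

$$
\ell(x)\le2\langle\Delta(x),Jx\rangle_n+\omega|x|. \tag{A3}
$$

*Proof.* For a block $u$ with groups $u_j$, let $\nu(u)=\sum_j\|u_j\|_\infty$. Then $\nu(u)\le|u|$ and $\nu(b_k^*)\le sc^*$. Cauchy–Schwarz in $r$ gives $\|\Theta(u,v,w)_a\|\le\sqrt R\,\|u_{j_1}\|\,\|v_{j_2}\|_\infty\|w_{j_3}\|_\infty$. Summing over $a$,

$$
|\Theta(u,v,w)|\le\sqrt R\,|u|\,\nu(v)\,\nu(w),
$$

and likewise with the modes permuted.

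Let $J_x$ be the derivative of $\Theta$ at $b^*+x$, and write $\Delta=\Delta(x)$. Expand by trilinearity, always measuring blocks of $b^*$ by $\nu$. This gives

$$
|Jv|\le C|v|,\qquad|\Delta-Jx|\le C|x|^2,\qquad|J_xv-Jv|\le C|x||v|.
$$

By Lemma 1,

$$
\ell(x)=\|Jx\|_n^2+O(|x|^3+\delta|x|),\qquad\|Jx\|_n^2=\|Jx\|_\Sigma^2+O(\delta|x|^2),
$$

which proves (A1). The same bounds applied to $\langle\nabla\ell(x),v\rangle=2\langle\Delta,J_xv\rangle_n-2g(J_xv)$ prove (A2). For (A3), note that

$$
\ell(x)-2\langle\Delta,Jx\rangle_n\le\|\Delta-Jx\|_n^2-2g(\Delta)\le C(|x|^4+\delta|x|).\qquad∎
$$

Let $B=48s/\gamma$. In the next lemma the final radius does not depend on $K$, and this is the source of the contraction.

**Lemma 3.** *For each $K\ge1$ there are constants $c_K>0$ and $m$ with the following property. Suppose $64L\delta\le\lambda\le c_K$, $x^{\rm in}\in W$ and $|x^{\rm in}|\le K\lambda$. Then $m$ sweeps at level $\lambda/d$, started from $b^*+x^{\rm in}$, end at a point $b^*+x$ with $|x|\le8B\lambda$.*

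*Proof.* Each update minimizes

$$
G(x)=\ell(x)+\lambda(|b^*+x|-|b^*|)
$$

over one block of $x\in W$, and $G$ is convex in each block. Put $\Gamma=3L^2K^2$. Let $\mathbb B$ be the set of $x\in W$ with $|x|\le\sqrt{\lambda/(64L)}$, so that $\omega\le\lambda/32$ on $\mathbb B$. Choose $c_K$ so that

$$
4(\Gamma+B)\lambda<\sqrt{\lambda/(64L)}\le1\qquad\text{whenever }0<\lambda\le c_K.
$$

**Step 1: the objective controls the error.** For $x\in\mathbb B$, (A1) gives

$$
G(x)\ge\|Jx\|_\Sigma^2+\lambda(|x_{S^c}|-|x_S|)-\lambda|x|/32.
$$

If $|x_{S^c}|>3|x_S|$, the middle term is at least $\lambda|x|/2$, so $G(x)\ge\lambda|x|/4$. Otherwise $|x|^2\le16|x_S|^2\le48s\|x\|^2$, and Condition 9 gives

$$
\|Jx\|_\Sigma^2\ge|x|^2/B\ge2\lambda|x|-B\lambda^2.
$$

In both cases,

$$
\lambda|x|\le4\{G(x)+B\lambda^2\}\qquad\text{on }\mathbb B. \tag{A4}
$$

**Step 2: the iterates stay in $\mathbb B$.** The starting point lies in $\mathbb B$. By (A1),

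$$
G(x^{\rm in})\le L^2K^2\lambda^2+2K\lambda^2\le\Gamma\lambda^2.
$$

Join successive block updates by line segments. No update increases $G$, and $G$ is convex on each segment, so $G\le\Gamma\lambda^2$ along the whole path. By (A4), each point of the path in $\mathbb B$ has $|x|\le4(\Gamma+B)\lambda$. The path therefore never reaches the boundary of $\mathbb B$.

**Step 3: a sweep with little progress ends near the truth.** Consider a sweep $x^0\to x^1\to x^2\to x^3=x$ that lowers $G$ by at most $(\lambda/(64L))^2$. We show that $G(x)\le B\lambda^2$.

Within one block, $\Delta$ is affine and $G-\|\Delta\|_n^2$ is convex. Minimality of $x^k$ therefore gives

$$
\|\Delta(x^k)-\Delta(x^{k-1})\|_n^2\le G(x^{k-1})-G(x^k).
$$

At most two updates separate $x^k$ from $x$, so

$$
\|\Delta(x)-\Delta(x^k)\|_n\le\lambda/(32L),\qquad k=1,2,3. \tag{A5}
$$

Regard the $k$-th block $x_k$ of $x$ as a vector in $W$, padded with zeros. It is also the $k$-th block of $x^k$. Moving from $x^k$ in the feasible direction $-x_k$ cannot lower $G$. By convexity of the norm, this implies

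$$
\langle\nabla\ell(x^k),x_k\rangle+\lambda(|b_k^*+x_k|-|b_k^*|)\le0.
$$

Using (A2), (A5) and $\|Jx_k\|_n\le L|x_k|$, we obtain

$$
2\langle\Delta(x),Jx_k\rangle_n+\lambda(|b_k^*+x_k|-|b_k^*|)\le\big(\tfrac1{32}+\tfrac1{16}\big)\lambda|x_k|.
$$

Sum over $k$, then apply (A3) and (A4):

$$
G(x)\le\lambda|x|/8\le\tfrac12\{G(x)+B\lambda^2\}.
$$

Thus $G(x)\le B\lambda^2$.

**Conclusion.** Take $m\ge(64L)^2\Gamma$. Either Step 3 applies to one of the $m$ sweeps, or together they lower $G$ by at least $\Gamma\lambda^2$. Since $G$ never increases, the final point has $G\le B\lambda^2$ in both cases. Now (A4) gives $|x|\le8B\lambda$. ∎

**Completion of the proof.** Let $x^{(t)}=b^{(t)}-b^*$ and $\tau_t^2=\rho^t\mathcal E^{(0)}+C_1\delta^2$. By Condition 8, $x^{(0)}$ has at most $s_0=3(C_0+1)s$ nonzero groups, so $|x^{(0)}|\le\sqrt{s_0}\,\tau_0$. Set

$$
c_1=\frac1{8B},\qquad C_1=\Big(\frac{64L}{c_1}\Big)^2,\qquad K=\frac{\sqrt{s_0/\rho}}{c_1},
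$$

and take $m$ from Lemma 3.

Iteration $t$ runs at level $\lambda/d$ with $\lambda=c_1\tau_{t+1}\ge64L\delta$. If $\alpha$ is small and $C_2$ is large, then $\lambda\le c_K$ for every $t$.

Suppose $|x^{(t)}|\le\sqrt{s_0}\,\tau_t$. Since $\tau_t\le\tau_{t+1}/\sqrt\rho$, we have $|x^{(t)}|\le K\lambda$. Lemma 3 gives $|x^{(t+1)}|\le8B\lambda=\tau_{t+1}$. This closes the induction and proves (3). The argument is unchanged with $3\alpha^2$ in place of $\mathcal E^{(0)}$. ∎

### A4 Proof of Corollary 1

By Lemma 1, the expansion in Lemma 2, and (3),

$$
\|\Delta(x^{(t)})\|_\Sigma^2\le C|x^{(t)}|^2\le C\delta^2.
$$

The squared $L_2$ error is therefore at most $C\delta^2/d+Cd^{-2\kappa}$, which has the stated order. ∎

### A5 Proof of Proposition 1

We use the stability of B-splines: $d\int_0^1\langle\theta,\psi\rangle^2\ge c\|\theta\|^2$ for all $\theta\in\mathbb R^d$ (DeVore and Lorentz, 1993, Chapter 5).

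Let $x\in W$, $U=Jx$ and $m_a=\mathbb E\langle U_a,\psi(\mathcal X_a)\rangle$. Let $D_h$ be slice $h$ of $U$ minus slice $h'$. Independence, (2) and the lower bound on the densities give

$$
\|U\|_\Sigma^2\ge d\sum_a\operatorname{Var}\langle U_a,\psi(\mathcal X_a)\rangle\ge c\sum_{a,h}(U_{ah}-m_a)^2\ge\frac c4\sum_h\|D_h\|^2.
$$

It remains to bound each column $x_{khr}$ of $x$ by $C\|D_h\|$. Fix $h$ and $r$. In each mode $l$, choose a dual vector $w_l$ of bounded norm, with $\langle w_l,\beta^*_{lhr}\rangle=1$ and orthogonal to the other $2R-1$ columns. Contracting $D_h$ with $w_l$ in the two modes $l\ne k$ yields

$$
x_{khr}+\theta_k\beta^*_{khr},\qquad\theta_k=\sum_{l\ne k}\langle w_l,x_{lhr}\rangle.
$$

This vector has norm at most $C\|D_h\|$.

For $k=2,3$, look at the frozen coordinate. There $x_{khr}$ vanishes and $\beta^*_{khr}$ has modulus at least $c_*$. Hence $|\theta_k|\le C\|D_h\|$, and so $\|x_{khr}\|\le C\|D_h\|$. These two bounds control $\theta_1$, and therefore $x_{1hr}$. Summing over $k,h,r$ gives $\|x\|^2\le C\|Jx\|_\Sigma^2$. ∎
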